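# A SQUARE-ROOT LAW FOR DISPLACEMENT-AWARE SUBSPACE ADAPTATION IN ZEROTH-ORDER MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) Muon searches in low-rank subspaces, so its progress is limited by the share of the gradient that they capture. The recent method DAZM tries to raise this share by keeping the leading singular directions of its latest displacement and refilling the subspace at random. Its guarantee assumes that the kept directions are aligned with the gradient. We determine how much alignment the rule actually produces when no momentum is carried between refreshes. Consider $n\times n$ layers, search rank $r$, and $Q$ function evaluations per refresh. For every persistent gradient of effective rank $K$, summed over the network, the average capture is $O((r+Q/K)/n)$, however long the method runs. This ceiling holds for a broad class of refresh rules and extends to nonlinear stochastic losses. We prove that DAZM attains it on well-conditioned low-rank gradients when $Q\le n$. On such gradients we also find the optimal use of $T$ evaluations in total. Up to constants, and until capture saturates, random subspaces achieve $r/n$, optimally tuned DAZM achieves $(r+\sqrt{rT/K})/n$, and the best possible method achieves $(r+T/K)/n$. Displacement adaptation therefore learns from a random start, but it needs $n/r$ times more evaluations than necessary to reach constant capture.

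## 1 INTRODUCTION

ZO optimization fine-tunes large models from loss values alone (Malladi et al., 2023). Several methods reduce its noise by perturbing each weight matrix within a random low-rank subspace (Chen et al., 2025; Yu et al., 2025). ZO-Muon also orthogonalizes the reduced estimate (Jordan et al., 2024; Lang et al., 2026). A random two-sided subspace of rank $r$, however, captures on average at most a fraction $r/\sqrt{mn}$ of the nuclear norm of an $m\times n$ gradient.

Anonymous (2026) makes this observation and proposes Displacement-Aware Subspace ZO-Muon (DAZM). At each refresh, DAZM keeps the top $p$ singular directions of the displacement since the previous refresh and draws $r-p$ new ones. Theorem 2 of that paper shows that this beats random sampling if the kept directions are close enough to the leading singular subspaces of the gradient. Whether they ever become close is left open. The answer depends on a feedback loop: the subspace determines the noisy displacement, which determines the next subspace.

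We analyze this loop in finite dimension and from a random start. Our contributions are as follows.

- **A capture ceiling.** For a persistent gradient, refreshing from the latest interval is worth at most $O(Q)$ extra dimensions beyond a constant multiple of the random benchmark. All singular directions of all layers share this allowance, and it does not accumulate over time (Theorem 1).
- **Matching guarantees.** On well-conditioned low-rank gradients, DAZM attains the ceiling without any alignment hypothesis (Theorem 2). For a rank-one gradient, its expected alignment obeys an exact formula (Proposition 1).
- **A square-root law.** On the same class, we determine the capture of optimally tuned DAZM and of the best ZO method at every budget. Before saturation, DAZM achieves the geometric mean of random sampling and the optimum (Theorem 3).

The results concern DAZM with momentum coefficient $\beta=0$, and the upper bounds cover the wider class in Definition 1. They do not cover momentum transported across refreshes, which DAZM also permits.

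## 2 RELATED WORK

**Adaptive ZO subspaces.** The closest work is Anonymous (2026), from which we take the algorithm, the capture ratio and the random benchmark. ZO-MOPI applies streaming power iteration inside a randomly resampled subspace (Chen & Ma, 2026). AdaSub-ZO trains its projection matrices with separate finite-difference queries (Tong & Chen, 2026). AIM-ZO uses forward activations (Xie et al., 2026), which are outside our oracle model. Mixtures of principal and random directions also appear in first-order Muon (Bai et al., 2026). To our knowledge, no earlier result determines the capture produced by repeated noisy truncation and random refill.

**Adaptive sensing.** Randomized range finding (Halko et al., 2011) and noisy power iteration (Hardt & Price, 2014) are standard tools for learning singular subspaces. Huang et al. (2021) use the latter in low-rank bandits. Allen et al. (2026) recover approximately rank-$k$ gradients from $O(k(m+n))$ directional derivatives. Saad-Falcon et al. (2025) obtain minimax rates for a compressed Oja method that measures one retained and one random direction. That method remembers which direction was retained and decreases its step size, so it lies outside our class. The optimal method in Section 4.2 is a form of the classical range finder. Our main contribution is the analysis of DAZM and its separation from this optimum.

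**Information inequalities.** Our ceiling uses the integration by parts behind the Cramér–Rao and van Trees inequalities (Hendriks, 1991; Gill & Levit, 1995), applied on the rotation group. We combine it with a quadratic potential that controls all refreshes at once.

## 3 PRELIMINARIES

### 3.1 SUBSPACE ZO ESTIMATION

The model has $\mathcal L$ weight matrices of size $m\times n$. We assemble them into a block-diagonal matrix $W$, and do the same with gradients, bases and probes. Thus nuclear norms add over layers, and the operator norm is the maximum over layers.

Fix $1\le p\le r/2$ and $r\le\min(m,n)/2$, and put $s=r-p$. During interval $j$, the orthonormal bases $U_j,V_j$ have blocks of sizes $m\times r$ and $n\times r$. At step $t$, with minibatch $\xi_t$, the method computes

$$
\widehat G_t=\frac1N\sum_{i=1}^N\langle G_t,\Sigma_{t,i}\rangle\Sigma_{t,i},
\qquad G_t=U_j^\top\nabla\mathcal F(W_t;\xi_t)V_j. \tag{1}
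$$

Here $N\ge3$, and the probes $\Sigma_{t,i}$ have independent standard Gaussian $r\times r$ blocks, independent of the minibatches. Equation (1) is the forward-difference estimator at vanishing smoothing radius. For a linear loss it is exact at every radius.

The update is $W_{t+1}=W_t-\eta U_jO_tV_j^\top$. An interval of $\nu$ steps uses

$$Q=(N+1)\nu$$

function evaluations.

### 3.2 DISPLACEMENT-AWARE REFRESH

With $\beta=0$, DAZM takes $O_t=\operatorname{Polar}(\widehat G_t)$. At the end of an interval it forms $\Psi=\sum_tO_t$. In each layer it keeps the top $p$ left and right singular directions of $\Psi$, breaking ties uniformly at random.

Let $P_j,P_j'$ be the projectors onto the discarded left and right reduced coordinates. Each block has rank $s$. The discarded directions are replaced by independent Gaussian vectors, orthonormalized against the kept ones. The initial bases are independent and Haar distributed.

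**Definition 1 (Reset rule).** A reset rule has the same initialization, probes and refill, and satisfies two conditions.

1. Each $O_t$ is a bounded function of the normalized estimates $\widehat G/\|\widehat G\|_F$ obtained so far in the current interval. The pair $(P_j,P_j')$ is a possibly randomized function of that interval's normalized estimates.
2. For block rotations $R,R'$, replacing every $\widehat G$ by $R\widehat GR'^\top$ replaces $O_t$ by $RO_tR'^\top$. In law, it replaces $(P_j,P_j')$ by $(RP_jR^\top,R'P_j'R'^\top)$.

DAZM with $\beta=0$ is a reset rule. So are its variants with Newton–Schulz iterations, weighted displacements, or a momentum of normalized estimates that is cleared at each refresh.

### 3.3 GRADIENT CAPTURE

For a fixed nonzero block-diagonal matrix $H$, define

$$
\bar\rho(H)=\frac1J\sum_{j=0}^{J-1}\frac{\mathbb E\|U_j^\top HV_j\|_*}{\|H\|_*},
\qquad \operatorname{erank}(H)=\frac{\|H\|_*}{\|H\|_{\rm op}}.
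$$

When $H$ is the gradient, $\|U^\top HV\|_*$ is the largest linearized decrease from a step of unit operator norm in the search space. Random refresh gives $\bar\rho(H)\le r/\sqrt{mn}$ (Anonymous, 2026, Lemma 11).

## 4 METHODS

### 4.1 FROM ASSUMED ALIGNMENT TO A BALANCE EQUATION

We first give the intuition. Suppose that $H$ has rank one, and that the left search space has squared overlap $x$ with its left singular vector. The refill adds about $s/m$ to $x$. Noisy truncation loses a fraction of order $s/(r+Q)$ of $x$.

This fraction does not improve as $x$ grows, because the noise in (1) grows with the signal. Gain and loss therefore balance at $x\asymp(r+Q)/m$. In effect, every interval must rediscover which coordinates are useful. When there are many singular directions, the same $Q$ evaluations must serve all of them.

### 4.2 ADAPTATION WITHOUT TRUNCATION

The loss can be avoided by freezing one side and accumulating the displacement while the other side is explored. The displacement then has small rank and can be kept exactly. Algorithm 1 writes the range finder of Halko et al. (2011) in this form.

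**Algorithm 1: Carried displacement**

**Require:** widths $q_\ell\le p$ and sweep length $d\le n$, with $m=n$. In each layer:

1. Draw independent Haar frames $V\in\mathbb R^{n\times q_\ell}$ and $E,E'\in\mathbb R^{n\times d}$.
2. For all columns $e$ of $E$ and $v$ of $V$, take a ZO gradient step along $ev^\top$. Let $U$ be an orthonormal basis of the column space of the total displacement.
3. For all columns $u$ of $U$ and $e'$ of $E'$, take a ZO gradient step along $ue'^\top$. Let $V'$ be an orthonormal basis of the row space of this second displacement.
4. Complete $U,V'$ to rank $r$ with Gaussian directions, and keep this search space.

### 4.3 CAPTURE ANALYSIS

**Assumption 1 (Regularity).** Every $\mathcal F(\cdot;\xi)$ is twice continuously differentiable, and $G_t\ne0$ almost surely.

We also need a measure of how the gradient changes within an interval. For an interval starting at $W_\tau$, write $W_t=W_\tau+U_jD_tV_j^\top$ and $f_t(D)=\mathcal F(W_\tau+U_jDV_j^\top;\xi_t)$. Let $\Omega$ range over the rotation generators $e_ae_b^\top-e_be_a^\top$, $a<b$, of all blocks. Define

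$$
\vartheta_t^2=\frac{\sum_\Omega\|\nabla^2f_t(D_t)[\Omega D_t]\|_F^2}{r\|G_t\|_F^2},
\qquad
Q_*=\frac{Q}{J\nu}\sum_{t=0}^{J\nu-1}\mathbb E(1+\vartheta_t)^2. \tag{2}
$$

If the sample losses are linear, then $Q_*=Q$, whatever the minibatch noise.

More generally, suppose that the sample gradients are $L$-Lipschitz from operator norm to nuclear norm, as in the DAZM paper, and that $\log\mathcal L\le r$. The numerator in (2) equals $\mathbb E_\Xi\|\nabla^2f_t(D_t)[\Xi D_t]\|_F^2$, where $\Xi$ is a standard Gaussian combination of the generators. Since $\mathbb E\|\Xi\|_{\rm op}^2\le Cr$, we get $\vartheta_t\le CL\|D_t\|_{\rm op}/\|G_t\|_F$. Bounded $\vartheta_t$ is thus a form of temporal persistence.

**Theorem 1 (Capture ceiling).** *Under Assumption 1, every reset rule satisfies the following for all $J\ge1$. For every fixed block-diagonal orthogonal projector $\Pi$ of total rank $K$,*

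$$
\frac1J\sum_{j<J}\mathbb E\|\Pi U_j\|_F^2\le\frac{\big(\sqrt{Kr}+\sqrt{10Q_*}\big)^2}{m}. \tag{3}
$$

*The same bound holds for $V_j$, with $n$ in place of $m$. For every fixed $H\ne0$,*

$$
\bar\rho(H)\le\frac1{\sqrt{mn}}\left(\sqrt r+\sqrt{\frac{10Q_*}{\operatorname{erank}(H)}}\right)^2. \tag{4}
$$

**Remark 1 (Comparison with random refresh).** The leading term of (4) is exactly the random benchmark. Exceeding it by a constant factor requires $Q_*\gtrsim r\operatorname{erank}(H)$, where the effective rank is that of the whole network. For example, if $r=256$, $Q_*=500$ and $\operatorname{erank}(H)=2000$, then average capture is below $1.21$ times the benchmark at every horizon. This concerns a fixed matrix $H$. It does not bound the capture of gradient components created by the method's own steps.

**Remark 2 (Other estimators).** With noisy evaluations, no better decoder removes the ceiling. Suppose that the sample losses are linear and that each directional derivative has independent $\mathcal N(0,\omega_t^2)$ noise. Let $\omega_t>0$ depend only on the minibatch and earlier intervals, with $\|G_t\|_F^2\le\mathsf{snr}\cdot\omega_t^2$. Then Theorem 1 holds with $Q_*=\mathsf{snr}\cdot Q$ for every rotation-equivariant selection based on the interval's raw probes and values. This includes matrix-sensing decoders and ordinary momentum cleared at each refresh. The proof is included in Lemma 1.

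For matching bounds, we take a gradient that is perfectly persistent and has low rank.

**Assumption 2 (Persistent low-rank gradient).** We have $m=n$, $r\ge32N$, and $\mathcal F(W;\xi)=\langle H,W\rangle$. Layer $\ell$ of $H$ has rank $k_\ell\le\min(p,r/32)$, and $K=\sum_\ell k_\ell\ge1$. All nonzero singular values lie in $[\sigma,\kappa\sigma]$ for some $\sigma>0$.

From here on, the constants $c,C$ and those implicit in $\asymp$ depend only on $N$ and $\kappa$.

**Theorem 2 (Sharp capture of DAZM).** *Under Assumption 2, DAZM with $\beta=0$ satisfies:*

*(a) If $Q\le n$ and $J\ge Q/r$, then $\bar\rho(H)\asymp(r+Q/K)/n$.*

*(b) If $(J-1)r\le cQ/K$, then $\bar\rho(H)\asymp\min\{1,Jr/n\}$.*

Now fix a budget $T\ge N+1$. A *general method* may evaluate the loss anywhere, adaptively and exactly. It names a rank-$r$ search space before each evaluation, and its capture is averaged over the $T$ evaluations. Let $\rho_{\rm opt}(T)$ be the largest expected capture that such a method can guarantee over all $H$ in Assumption 2 with given $(k_\ell)$ and $\kappa$.

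**Theorem 3 (Square-root law).** *For every $H$ in Assumption 2, random refresh has $\bar\rho(H)\asymp r/n$, while DAZM with $\beta=0$ has*

$$
\max_{J,\nu:\ JQ\le T}\bar\rho(H)\asymp\min\left\{1,\frac{r+\sqrt{rT/K}}n\right\}. \tag{5}
$$

*No reset rule exceeds this order. If $\kappa\ge9$ and $\mathcal L\le e^{n/20}$, then*

$$
\rho_{\rm opt}(T)\asymp\min\left\{1,\frac{r+T/K}n\right\}, \tag{6}
$$

*and Algorithm 1 attains this order.*

**Remark 3 (The cost of resetting).** Let $r\ll n$. To reach a small fixed capture, DAZM needs $\Theta(Kn^2/r)$ evaluations, while the optimum is $\Theta(Kn)$. If each layer's gradient has rank proportional to $r$, the first quantity has the order of the total number of parameters.

**Proposition 1 (Exact rank-one law).** *Take one layer and $H=\sigma uv^\top$ in Assumption 2, with unit vectors $u,v$. There is a number $r_{\rm eff}$, depending only on $(r,p,N,\nu)$, such that DAZM with $\beta=0$ satisfies*

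$$
\lim_{j\to\infty}\mathbb E\|U_j^\top u\|^2=\frac{r_{\rm eff}}{n-r+r_{\rm eff}},
\qquad
\max(s,cQ)\le r_{\rm eff}\le\big(\sqrt r+\sqrt{2Q}\big)^2.
$$

Appendix A contains the auxiliary lemmas, and Appendix B proves these results.

## 5 CONCLUSION

Displacement-aware adaptation can learn a persistent gradient from function values alone. When each refresh uses only the latest interval, its long-run capture is limited by the length of that interval. Optimizing the length gives a square-root dependence on the total budget, whereas accumulating the displacement without truncation gives the optimal linear dependence. Transported momentum, and matching bounds for ill-conditioned gradients, remain open.

## APPENDIX

## A AUXILIARY LEMMAS

We use three standard facts. Let $\Xi$ be an $a\times k$ standard Gaussian matrix with $a\ge k$.

- **(F1)** We have $\mathbb E\|\Xi\|_{\rm op}\le\sqrt a+\sqrt k$. With probability at least $1-2e^{-x^2/2}$, all singular values lie within $\sqrt k+x$ of $\sqrt a$ (Davidson & Szarek, 2001).
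- **(F2)** If $a-k\ge4$ and $x\ge1$, then $\Pr\{\|\Xi^\dagger\|_{\rm op}\ge e\sqrt a\,x/(a-k+1)\}\le x^{-(a-k)}$ (Halko et al., 2011, Proposition 10.4).
- **(F3)** The squared projection $B$ of a unit vector onto a Haar $d$-dimensional subspace of $\mathbb R^a$ has a beta law, with $\mathbb EB=d/a$ and $\mathbb EB^2\le3(d/a)^2$. Hence $\mathbb E\sqrt B\ge\sqrt{d/(3a)}$ and $\Pr\{B\ge d/(2a)\}\ge1/12$, by Hölder and Paley–Zygmund.

In Lemmas 1 and 2, we condition on the start of an interval and on its minibatches. Put $g_t=G_t/\|G_t\|_F$ and

$$
\chi_t^2=\sum_i\langle g_t,\Sigma_{t,i}\rangle^2,
\qquad Y_t=\chi_t^{-1}\sum_i\langle g_t,\Sigma_{t,i}\rangle\Sigma_{t,i}.
$$

Then $Y_t$ is a positive multiple of $\widehat G_t$. Split each probe into its components along and orthogonal to $g_t$. Given the earlier steps, this shows that

$$Y_t=\chi_tg_t+Y_t^\perp, \tag{7}$$

where $\chi_t$ has the chi distribution with $N$ degrees of freedom, and $Y_t^\perp$ is an independent standard Gaussian on $g_t^\perp$.

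Write $Y=(Y_t)_t$ and $\partial_\Omega h(Y)=\frac{d}{d\phi}h(e^{\phi\Omega}Y)|_{\phi=0}$.

**Lemma 1 (Rotational information).** *Suppose that $\sum_t\mathbb E\vartheta_t^2<\infty$. There are random variables $\zeta_\Omega$ such that*

$$
\mathbb E\,\partial_\Omega h=-\mathbb E[h\zeta_\Omega],
\qquad
\mathcal I:=\sum_\Omega\mathbb E\zeta_\Omega^2\le r(N+1)\sum_t\mathbb E(1+\vartheta_t)^2. \tag{8}
$$

*The identity holds for all bounded $h$ with bounded derivatives along rotations. In the setting of Remark 2 it holds with $\mathcal I\le rQ\,\mathsf{snr}$.*

*Proof.* By (7), the density of $Y$ with respect to standard Gaussian measure is

$$w(Y)=\prod_tc_N\langle Y_t,g_t\rangle_+^{N-1},$$

where $g_t$ is a function of the earlier $Y$'s. Equivariance gives $D_t(e^{\phi\Omega}Y)=e^{\phi\Omega}D_t(Y)$. Therefore $\partial_\Omega G_t=\nabla^2f_t(D_t)[\Omega D_t]$, and

$$\sum_\Omega\|\partial_\Omega g_t\|_F^2\le r\vartheta_t^2.$$

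The logarithmic derivative of $w$ is

$$
\zeta_\Omega=(N-1)\sum_t\frac{\langle Y_t,\delta_{t,\Omega}\rangle}{\chi_t},
\qquad \delta_{t,\Omega}=\partial_\Omega g_t-\Omega g_t. \tag{9}
$$

Each $\delta_{t,\Omega}$ is determined by the earlier steps and is orthogonal to $g_t$. By (7), the summands are martingale differences. Since $\mathbb E\chi_t^{-2}=1/(N-2)$,

$$\mathbb E\zeta_\Omega^2=\frac{(N-1)^2}{N-2}\sum_t\mathbb E\|\delta_{t,\Omega}\|_F^2.$$

The prefactor is at most $N+1$. Also $\sum_\Omega\Omega^2=-(r-1)I$, so $\sum_\Omega\|\Omega g_t\|_F^2=r-1$. The triangle inequality gives the bound on $\mathcal I$.

For the identity, let $\psi_\epsilon=\prod_t\psi(\|G_t\|_F/\epsilon)$, where $\psi$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$, and equals one on $[2,\infty)$. The Gaussian integral of $(hw\psi_\epsilon)(e^{\phi\Omega}Y)$ does not depend on $\phi$. We may differentiate under this integral: $N\ge3$ and $D_t$ stays in a compact set, so the derivative is bounded by a polynomial in $Y$. This yields

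$$\mathbb E[\psi_\epsilon\partial_\Omega h+\psi_\epsilon h\zeta_\Omega+h\,\partial_\Omega\psi_\epsilon]=0.$$

Now $|\partial_\Omega\psi_\epsilon|\le C\sqrt r\sum_t\vartheta_t\mathbf 1\{\|G_t\|_F\le2\epsilon\}$. Letting $\epsilon\to0$ proves the identity by dominated convergence.

For Remark 2, let $Y$ consist of the probes and the observed values $y_{t,i}$, and rotate only the probes. The joint density is Gaussian, with logarithmic derivative

$$\zeta_\Omega=\sum_{t,i}\omega_t^{-2}\big(y_{t,i}-\langle G_t,\Sigma_{t,i}\rangle\big)\langle G_t,\Omega\Sigma_{t,i}\rangle.$$

Thus $\mathcal I=N(r-1)\sum_t\|G_t\|_F^2/\omega_t^2\le rQ\,\mathsf{snr}$. ∎

**Lemma 2 (Selection inequality).** *Let $P$ be the discarded left projector. For every symmetric block-diagonal $X$ fixed at the start of the interval,*

$$
\left|\mathbb E\operatorname{tr}X\left(\frac srI-P\right)\right|
\le\frac{\sqrt{\mathcal I}}r\left(\mathbb E\|PX(I-P)\|_F^2\right)^{1/2}.
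$$

*Proof.* Let $\bar P=\mathbb E[P\mid Y]$. Equivariance gives $\partial_\Omega\bar P=[\Omega,\bar P]$. Within one block, direct multiplication gives $\sum_\Omega\Omega\bar P\Omega=\bar P-sI$. Hence

$$\sum_\Omega[\Omega,[\Omega,\bar P]]=2(sI-r\bar P).$$

Apply (8) to $h_\Omega=\operatorname{tr}(X[\Omega,\bar P])=\operatorname{tr}(\Omega[\bar P,X])$ and sum over $\Omega$:

$$2\,\mathbb E\operatorname{tr}X(sI-rP)=-\sum_\Omega\mathbb E[h_\Omega\zeta_\Omega].$$

The matrix $[\bar P,X]$ is skew-symmetric. By Jensen's inequality,

$$\sum_\Omega\mathbb Eh_\Omega^2=2\,\mathbb E\|[\bar P,X]\|_F^2\le4\,\mathbb E\|PX(I-P)\|_F^2.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma 3 (Refill moments).** *Fix one layer and a projector $\Pi$ of rank $k$. Let $U_e$ be the kept frame and $U^+=[U_e,Z]$ the refilled frame. Put $a=k/m$, $b=s/(m-p)$, $X_e=U_e^\top\Pi U_e$, $\varphi=\operatorname{tr}X_e$ and $X^+=U^{+\top}\Pi U^+$. Given $U_e$,*

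$$\mathbb E\operatorname{tr}X^+=\varphi+b(k-\varphi),$$

$$\mathbb E\|X^+-aI_r\|_F^2\le\|X_e-aI_p\|_F^2+b\left(\frac73\varphi+\frac32\frac{kr}m\right).$$

*For a Haar $r$-frame $U$, we have $\mathbb E\|U^\top\Pi U-aI_r\|_F^2\le kr(r+1)/m^2$.*

*Proof.* The frame $Z$ is Haar in a space of dimension $m'=m-p\ge3m/4$, and $\mathbb EZZ^\top=b(I-U_eU_e^\top)$. This gives the first identity. It also bounds the total contribution of the two off-diagonal blocks of $X^+$ by $2b\varphi$.

Write the compression of $\Pi$ to this space as $a'I+M$, where $a'=(k-\varphi)/m'$. Then $M$ is traceless and $\|M\|_F^2\le k$. For distinct columns $z,z'$ of $Z$,

$$
\mathbb E(z^\top Mz)^2=\frac{2\|M\|_F^2}{m'(m'+2)},
\qquad
\mathbb E(z^\top Mz')^2=\frac{\|M\|_F^2}{(m'-1)(m'+2)}.
$$

Consequently,

$$\mathbb E\|Z^\top\Pi Z-aI_s\|_F^2\le\frac{s(ap-\varphi)^2+ks(s+1)}{m'^2}.$$

Both $ap$ and $\varphi$ lie in $[0,p]$, so $(ap-\varphi)^2\le p(ap+\varphi)$. We also have $p/m'\le1/3$, $ap\le kr/(2m)$ and $s+1\le r$. The last display is therefore at most $b(\varphi/3+3kr/(2m))$. The same two moment formulas in $\mathbb R^m$ give the final claim. ∎

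The remaining lemmas use Assumption 2. Write $G^j=U_j^\top HV_j$, $S_j=\|G^j\|_F$ and $t_j=\min\{1,(j+1)r/n\}$.

**Lemma 4 (Retention by polar displacement).** *For DAZM, given the bases of interval $j$, every layer satisfies*

$$\mathbb E\|P_{j,\ell}G^j_\ell\|_{\rm op}^2+\mathbb E\|G_\ell^jP'_{j,\ell}\|_{\rm op}^2\le CrS_j^2/Q.$$

*Proof.* Fix a layer. Choose coordinates in which $G_\ell^j/S_j=\operatorname{diag}(g_1,\ldots,g_k,0,\ldots,0)$ with $g_i>0$. The steps in the interval are independent and identically distributed. Let $Y$ now denote this layer's block of (7) for one step, and let $O=\operatorname{Polar}(Y)$.

*The mean.* The law of $Y$ is invariant under flipping the signs of a row and the corresponding column. It is also invariant under flipping any row beyond the first $k$. Hence $\mathbb EO=\operatorname{diag}(\mu_1,\ldots,\mu_k,0,\ldots,0)$.

For $i\le k<l$, apply (8) and (9) to a single step, with $h=O_{li}$ and $\Omega=e_le_i^\top-e_ie_l^\top$. This gives $\mu_i=(N-1)g_i\mathbb E[O_{li}Y_{li}/\chi]$. Summing over $l>k$,

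$$(r-k)\mu_i=(N-1)g_i\,\mathbb E\left[\chi^{-1}\sum_{l>k}O_{li}Y_{li}\right]. \tag{10}$$

Since $O^\top Y=(Y^\top Y)^{1/2}\succeq Y^\top Y/\|Y\|_{\rm op}$,

$$\sum_{l>k}O_{li}Y_{li}\ge\frac{\|Ye_i\|^2}{\|Y\|_{\rm op}}-\Big(\sum_{l\le k}Y_{li}^2\Big)^{1/2}.$$

Condition on $\chi$. The off-diagonal entries of $Y$ are independent standard Gaussians, so $(\mathbb E\|Ye_i\|)^2\ge r-2$. By (7), Jensen's inequality and (F1), $\mathbb E\|Y\|_{\rm op}\le2\sqrt r+\chi$. By Cauchy–Schwarz, the right side above has conditional mean at least $\phi(\chi)$, where

$$\phi(x)=\frac{r-2}{2\sqrt r+x}-\sqrt k-x.$$

This function is convex and decreasing. Under the law of $\chi$ weighted by $1/\chi$, the mean of $\chi$ is $1/\mathbb E\chi^{-1}\le\sqrt N$. Thus

$$\mathbb E[\phi(\chi)/\chi]\ge\phi(\sqrt N)\,\mathbb E\chi^{-1}.$$

As $k,N\le r/32$ and $r\ge96$, we have $\phi(\sqrt N)\ge\sqrt r/11$. Equation (10) now gives

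$$\mu_i\ge g_i/(11\sqrt r). \tag{11}$$

*The fluctuation.* Under standard Gaussian measure, $O$ is Haar, so $\Pr\{|x^\top Oy|>a\}\le2e^{-ra^2/2}$ for unit vectors $x,y$. The one-step density in Lemma 1 has $L^2$ norm depending only on $N$. By Cauchy–Schwarz, the actual tail probability is at most $Ce^{-ra^2/4}$.

Put $\Delta=\Psi-\nu\mathbb EO$. By independence, $x^\top\Delta y$ is subgaussian with variance parameter $C\nu/r$. A union bound over two $1/4$-nets, each of size at most $9^r$, gives $\mathbb E\|\Delta\|_{\rm op}^2\le C\nu$.

*The truncation.* Since $k\le p$, we have $\|P\Psi\|_{\rm op}=\sigma_{p+1}(\Psi)\le\|\Delta\|_{\rm op}$. Hence $\nu\|P\,\mathbb EO\|_{\rm op}\le2\|\Delta\|_{\rm op}$. By (11),

$$\|PG_\ell^j\|_{\rm op}\le22\sqrt r\,S_j\|\Delta\|_{\rm op}/\nu.$$

Square and take expectations. The right projector is treated in the same way. ∎

**Lemma 5 (Speed limit).** *For every reset rule,*

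$$\mathbb E\|G^j\|_*\le t_j\|H\|_*,\qquad(\mathbb ES_j^4)^{1/2}\le3t_j^2\|H\|_F^2.$$

*Proof.* In each layer, the search spaces lie in the spans of the initial frames and all Gaussian refill vectors drawn so far. These spans are independent Haar subspaces of dimension at most $nt_j$. Replacing the search spaces by these spans can only increase the two norms.

The first bound follows by expanding $H$ in its singular vectors and using (F3). For the second, let $\widehat U$ be a frame of the left span. Minkowski's inequality and (F3) give $(\mathbb E\|\widehat U^\top M\|_F^4)^{1/2}\le\sqrt3t_j\|M\|_F^2$ for every fixed $M$. Apply this on each side in turn. ∎

For a nonzero layer with compact SVD $H_\ell=A\Lambda B^\top$, define

$$z_j=\min\{\sigma_{\min}^2(U_{j,\ell}^\top A),\ \sigma_{\min}^2(V_{j,\ell}^\top B)\}.$$

Let $z_j^e$ be the same quantity for the kept frames. Then

$$\|G_\ell^j\|_*\ge z_j\|H_\ell\|_*,\qquad\sigma_{k_\ell}(G_\ell^j)\ge\sigma z_j. \tag{12}$$

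**Lemma 6 (Gain in every direction).** *There are variables $\gamma_j\in(0,1]$, with $\gamma_0=z_0$, such that*

$$z_{j+1}\ge(1-\gamma_{j+1})z_j^e+\gamma_{j+1}.$$

*Given the past before the corresponding refill, $\mathbb E\gamma_j^{-4}\le C(n/r)^4$ and $\mathbb E\gamma_j\ge cr/n$. In particular,*

$$\mathbb E\|G^j\|_*\ge c(r/n)\|H\|_*\quad\text{for all }j. \tag{13}$$

*Proof.* Put $M=A^\top U_eU_e^\top A$. Write $(I-U_eU_e^\top)A=\widehat A(I-M)^{1/2}$, where $\widehat A$ is an orthonormal frame orthogonal to $U_e$. With $\gamma=\sigma_{\min}^2(Z^\top\widehat A)$,

$$A^\top U^+U^{+\top}A\succeq M+\gamma(I-M).$$

Let $\Xi$ be an $(n-p)\times k_\ell$ Gaussian matrix, and let $\Xi_s$ consist of its first $s$ rows. Then $\gamma$ has the law of

$$\sigma_{\min}^2\big(\Xi_s(\Xi^\top\Xi)^{-1/2}\big)\ge\sigma_{\min}^2(\Xi_s)/\|\Xi\|_{\rm op}^2.$$

Here $s\ge48$ and $k_\ell\le s/16$. Facts (F1) and (F2) give $\mathbb E\|\Xi\|_{\rm op}^{16}\le Cn^8$ and $\mathbb E\|\Xi_s^\dagger\|_{\rm op}^{16}\le Cr^{-8}$. Hence $\mathbb E\gamma^{-4}\le C(n/r)^4$.

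Take $\gamma_{j+1}$ to be the smaller of the left and right values of $\gamma$. The same estimate applies to $z_0$, with $(r,n)$ in place of $(s,n-p)$. Jensen's inequality gives the bound on the mean. Finally, $z_j\ge\gamma_j$ and (12) give (13). ∎

## B CAPTURE THEOREMS

### B.1 PROOF OF THEOREM 1

We may assume that $Q_*<\infty$. Put $X_j=U_j^\top\Pi U_j$, $\mu=Kr/m$ and $b=s/(m-p)$. Define

$$
\Phi_j=\mathbb E\operatorname{tr}X_j,\qquad
d_j=\mathbb E\operatorname{tr}X_j\left(\frac srI-P_j\right),\qquad
v_j=\mathbb E\|P_jX_j(I-P_j)\|_F^2.
$$

A bar denotes an average over $0\le j<J$. If $\bar\Phi\le\mu$, then (3) holds. Assume therefore that $\bar\Phi>\mu$.

*Linear potential.* After truncation, the expected trace is $(p/r)\Phi_j+d_j$. Lemma 3 gives

$$\Phi_{j+1}-\mu=(1-b)\left(\frac pr(\Phi_j-\mu)+d_j\right),\qquad\Phi_0=\mu.$$

Lemmas 1 and 2, with Cauchy–Schwarz over the conditioning and over $j$, give $\overline{|d|}\le\sqrt{Q_*\bar v/r}$. Summing the recursion yields

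$$\bar\Phi-\mu\le\frac rs\sqrt{\frac{Q_*\bar v}r}. \tag{14}$$

*Quadratic potential.* Let $k_\ell$ here denote the rank of $\Pi$ in layer $\ell$, and set

$$\mathcal E_j=\sum_\ell\mathbb E\|X_{j,\ell}-(k_\ell/m)I_r\|_F^2.$$

Truncation deletes the discarded diagonal block and the two off-diagonal blocks. The latter contribute exactly $2v_j$. Lemma 3 therefore gives

$$\mathcal E_{j+1}\le\mathcal E_j-2v_j+b\left(\frac73\Phi_j+\frac32\mu\right),
\qquad\mathcal E_0\le\frac{r+1}m\mu\le3b\mu.$$

Sum over $j$ and use $\mathcal E_J\ge0$, $\mu<\bar\Phi$ and $b\le4s/(3m)$:

$$\bar v\le\frac b2\left(\frac73\bar\Phi+\frac92\mu\right)\le\frac{5s}m\bar\Phi.$$

Since $r/s\le2$, inequality (14) becomes $\bar\Phi-\mu\le\sqrt{10Q_*\bar\Phi/m}$. Dividing by $\sqrt{\bar\Phi}$ gives $\sqrt{\bar\Phi}\le\sqrt\mu+\sqrt{10Q_*/m}$, which is (3).

For the right bases, transpose the argument. This replaces $\Omega D_t$ by $D_t\Omega$ in (2). Throughout, $\vartheta_t$ is to be read as the larger of these left and right versions. Both vanish for linear sample losses, and both obey the smoothness bound stated after (2).

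*Capture.* Take an SVD of $H$ whose singular vectors each lie in one layer. Let $A_k,B_k$ contain the first $k$ left and right singular vectors. With $w_k=\sigma_k(H)-\sigma_{k+1}(H)\ge0$,

$$H=\sum_kw_kA_kB_k^\top,\qquad\sum_kw_k=\|H\|_{\rm op},\qquad\sum_kkw_k=\|H\|_*.$$

We have $\|U^\top A_kB_k^\top V\|_*\le\|U^\top A_k\|_F\|V^\top B_k\|_F$. Cauchy–Schwarz, (3) and Minkowski's inequality give

$$
\sqrt{mn}\,\|H\|_*\,\bar\rho(H)
\le\sum_kw_k\big(\sqrt{kr}+\sqrt{10Q_*}\big)^2
\le\left(\sqrt{r\|H\|_*}+\sqrt{10Q_*\|H\|_{\rm op}}\right)^2.
$$

This proves (4). ∎

### B.2 PROOF OF THEOREM 2

Here $Q_*=Q$ and $\operatorname{erank}(H)\ge K/\kappa$. The upper bound in (a) follows from Theorem 1, and that in (b) from Lemma 5.

**Lower bound in (a).** We track $\lambda_j=\|G^j\|_{\rm op}$. Let $\lambda^e$ be its value after truncation, and recall that $b=s/(n-p)\asymp r/n$.

*Truncation.* Let $u_1,v_1$ be a top singular pair of $G^j$ lying in one layer. Put $\alpha=\|P_ju_1\|$ and $\alpha'=\|P_j'v_1\|$. Then

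$$\lambda^e\ge u_1^\top(I-P_j)G^j(I-P_j')v_1\ge\lambda_j(1-\alpha^2-\alpha'^2-\alpha\alpha').$$

Given the bases, Lemma 4 bounds $\mathbb E(\alpha^2+\alpha'^2)$ by $CrS_j^2/(Q\lambda_j^2)$. Since $S_j^2\le\lambda_j\|G^j\|_*$,

$$\mathbb E\lambda^e\ge\mathbb E\lambda_j-C(r/Q)\,\mathbb E\|G^j\|_*. \tag{15}$$

*Refill.* We claim that, given the kept frames,

$$\mathbb E\lambda_{j+1}\ge\lambda^e+cb\sigma-Cb\lambda^e. \tag{16}$$

We always have $\lambda_{j+1}\ge\lambda^e$, which proves the claim when $\lambda^e\ge\sigma/2$. Lemma 6 and (12) give $\mathbb E\lambda_{j+1}\ge2c_0b\sigma$ for some $c_0>0$. This proves it when $\lambda^e\le c_0b\sigma$.

In the remaining case, take unit vectors $u,v$ in the kept spaces of one layer with $u^\top Hv=\lambda^e$. Expanding in the singular vectors of $H$ shows that $\|Hv\|\|H^\top u\|\ge\sigma\lambda^e$. By symmetry, assume that $\|Hv\|^2\ge\sigma\lambda^e$.

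The component of $Hv$ in the kept left space has norm $\lambda^e$. The orthogonal component therefore has squared norm at least $\sigma\lambda^e/2$. By (F3), with probability at least $1/12$,

$$\lambda_{j+1}^2\ge(\lambda^e)^2+b\sigma\lambda^e/4.$$

Since $\lambda^e\ge c_0b\sigma$, this implies $\lambda_{j+1}\ge\lambda^e+cb\sigma$. Thus (16) holds.

*Averaging.* Put $a_j=\mathbb E\|G^j\|_*$. As $Q\le n$, we have $b\le Cr/Q$. Summing (15) and (16) gives, for $j<J$,

$$a_j\ge\mathbb E\lambda_j\ge cj\sigma r/n-C(r/Q)J\bar a.$$

Averaging over $j$ yields

$$\bar a\,(1+CJr/Q)\ge c\sigma(J-1)r/n.$$

If $J\ge\max(2,Q/r)$, then $\bar a\ge c\sigma Q/n$, and so $\bar\rho(H)\ge cQ/(Kn)$. Together with (13), this proves (a). If $J=1$, then $Q\le r$ and (13) suffices.

**Lower bound in (b).** Fix a nonzero layer. We compare $z_j$ with the level that Lemma 6 would guarantee without truncation:

$$\Gamma_j=1-\prod_{i=0}^j(1-\gamma_i),\qquad\theta_j=\min\{1,z_j/\Gamma_j\}.$$

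Then $\theta_0=1$ and $\Gamma_j\ge\frac12\min\{1,\sum_{i\le j}\gamma_i\}$. Lemma 6 and the convexity of $x^{-4}$ give

$$\mathbb E\Gamma_j^{-4}\le Ct_j^{-4}. \tag{17}$$

Let $\alpha_j$ be the larger of two norms: that of $P_{j,\ell}$ on the column space of $G_\ell^j$, and that of $P'_{j,\ell}$ on its row space. Since $z_j>0$, these spaces are the ranges of $U_{j,\ell}^\top A$ and $V_{j,\ell}^\top B$. Hence $z_j^e\ge(1-\alpha_j^2)z_j$. By Lemma 6,

$$z_{j+1}\ge(1-\gamma_{j+1})(1-\alpha_j^2)\theta_j\Gamma_j+\gamma_{j+1}\ge(1-\alpha_j^2)\theta_j\Gamma_{j+1}.$$

It follows that $\theta_{j+1}^2\ge\theta_j^2-2\alpha_j^2\theta_j^2$.

Given the past, Lemma 4 and (12) bound $\mathbb E\alpha_j^2$ by $CrS_j^2/(Q\sigma^2z_j^2)$. Now use $\theta_j\le z_j/\Gamma_j$, Cauchy–Schwarz, Lemma 5 and (17):

$$
\mathbb E[\alpha_j^2\theta_j^2]
\le\frac{Cr}{Q\sigma^2}\,\mathbb E\frac{S_j^2}{\Gamma_j^2}
\le\frac{Cr\|H\|_F^2}{Q\sigma^2}
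\le\frac{CrK}Q.
$$

Thus $\mathbb E\theta_j^2\ge1-CjrK/Q\ge1/2$ for all $j<J$, provided the constant in (b) is small enough. Cauchy–Schwarz and (17) now give

$$\mathbb Ez_j\ge\mathbb E[\theta_j\Gamma_j]\ge\frac{(\mathbb E\sqrt{\theta_j})^2}{\mathbb E\Gamma_j^{-1}}\ge ct_j.$$

Summing (12) over layers yields $\mathbb E\|G^j\|_*\ge ct_j\|H\|_*$. The average of $t_j$ over $j<J$ is at least $\frac12\min\{1,Jr/n\}$, which proves (b). ∎

### B.3 PROOF OF THEOREM 3

**Random refresh.** Apply Lemma 5 and (13) with $j=0$.

**Reset rules.** If $JQ\le T$, Theorem 1 and Lemma 5 give

$$n\bar\rho(H)\le C\min\{r+Q/K,\ Jr\}\le C\big(r+\sqrt{rT/K}\big).$$

Also $\bar\rho(H)\le1$. For the matching bound, take a small constant $c_1$ and set

$$J=\max\left\{1,\left\lfloor c_1\sqrt{T/(Kr)}\right\rfloor\right\},\qquad
\nu=\left\lfloor\frac{T}{(N+1)J}\right\rfloor.$$

Then $\nu\ge1$ and $T/2\le JQ\le T$. If $J\ge2$, we have $JrK\le c_1^2T/J\le2c_1^2Q$. Theorem 2(b) therefore applies, and $Jr\asymp r+\sqrt{rT/K}$. This proves (5).

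**Upper bound for general methods.** Let $H_\ell=A_\ell B_\ell^\top/n$, where all the $A_\ell,B_\ell$ are independent $n\times k_\ell$ standard Gaussian matrices.

Condition on $B$ and on the method's randomness. Each evaluation is then an adaptively chosen linear functional of the Gaussian vector $A$. Orthogonalize these functionals in order. By induction, each new orthonormal functional reveals a fresh standard Gaussian, and the unobserved component of $A$ remains standard Gaussian.

After at most $T$ evaluations, the conditional mean of $A$ thus has expected squared norm at most $T$, and its conditional covariance is at most $I$. The map $A\mapsto UU^\top A$ is an orthogonal projection of rank $Kr$. Any basis $U$ chosen from these evaluations therefore satisfies

$$\mathbb E\|U^\top A\|_F^2\le T+Kr.$$

The same holds for $V^\top B$. Cauchy–Schwarz gives $\mathbb E\|U^\top HV\|_*\le(T+Kr)/n$.

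We have $k_\ell\le n/64$ and $n\ge192$. By (F1), all singular values of all $A_\ell,B_\ell$ lie in $[\sqrt n/2,3\sqrt n/2]$, except with probability at most $4\mathcal Le^{-9n/128}\le1/2$. On this event, $H$ satisfies Assumption 2 with $\kappa=9$, and $\|H\|_*\ge K/4$. Conditioning on it shows that some admissible $H$ has expected average capture at most $8(r+T/K)/n$.

**Attainment.** Choose widths $q_\ell\le k_\ell$, and put $q=\sum_\ell q_\ell$. At two evaluations per directional derivative, the sweeps of Algorithm 1 cost $4dq$ evaluations. Their displacements are proportional to $EE^\top HVV^\top$ and $UU^\top HE'E'^\top$.

If $T\ge8n$, take $d=n$ and $q=\min\{K,\lfloor T/(8n)\rfloor\}$. Almost surely, $U$ has $q$ columns in total, and they lie in the range of $H$. Therefore

$$\|U^\top HV'\|_*=\|H^\top U\|_*\ge q\sigma.$$

If $8\le T<8n$, take $q=1$ and $d=\lfloor T/8\rfloor$. Put $g=Hv/\|Hv\|$. The first sweep gives $u=\pm EE^\top g/\|E^\top g\|$. Since $g$ lies in the range of $H$,

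$$\|H^\top u\|\ge\sigma|\langle u,g\rangle|=\sigma\|E^\top g\|.$$

The second sweep gives $|u^\top Hv'|=\|E'^\top H^\top u\|$. Two applications of (F3) show that its expectation is at least $\sigma d/(3n)$. If $T<8$, skip the sweeps.

In all cases the final search space is held for at least half of the budget. It contains independent Haar subspaces of dimension $s$ on both sides, so the proof of (13) gives expected capture at least $cr/n$ as well. Combining these bounds with $\|H\|_*\le\kappa K\sigma$ proves (6). ∎

### B.4 PROOF OF PROPOSITION 1

In every interval, the normalized reduced gradient is $ef^\top$, where $e=U_j^\top u/\|U_j^\top u\|$ and $f$ is a unit vector. By equivariance and scale invariance, $\pi=\mathbb E[e^\top P_je\mid U_j,V_j]$ depends only on $(r,p,N,\nu)$. By Lemma 3, the sequence $x_j=\mathbb E\|U_j^\top u\|^2$ satisfies

$$x_{j+1}=(1-b)(1-\pi)x_j+b,\qquad b=s/(n-p).$$

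Lemma 2 with $X=ee^\top$ gives $s/r-\pi\le\sqrt{Q\pi/r}$, so $\pi>0$. Set $r_{\rm eff}=s/\pi$. The recursion then has limit $r_{\rm eff}/(n-r+r_{\rm eff})$.

The same inequality gives $r_{\rm eff}-r\le\sqrt{2Qr_{\rm eff}}$, which implies the upper bound on $r_{\rm eff}$. Lemma 4 gives $\pi\le Cr/Q$. Together with $\pi\le1$, this proves the lower bound. ∎
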